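\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\barP}{\overline{\mathbb{P}}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\val}{\mathbf{v}}
\newcommand{\target}{\circledcirc}
\newcommand{\sink}{\otimes}
\newcommand{\lot}[1]{\langle #1\rangle}
\newcommand{\desk}{\mathsf{desk}}
\newcommand{\inc}{\mathsf{incident}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\office}{\mathsf{office}}
\newcommand{\scan}{\mathsf{scan}}
\newcommand{\act}[1]{\mathtt{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

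\title{When does it pay to remember one's own moves?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The players of a concurrent graph game may see every vertex of the play and yet see no action, not even their own. Cristau, David, and Horn asked whether behavioural, mixed, and general strategies are equally powerful in this setting. We answer their question for finite arenas. For every Borel condition, the three models, which are known to have the same values, also have the same almost-sure and positive regions. They differ when the value has to be attained: a regular condition allows optimal general strategies to be replaced by optimal behavioural ones, in all finite arenas, if and only if it is recognised by a deterministic B\"uchi automaton.

Our main example shows that the extra power of mixed strategies can depend on an amount of information. It is a parity game with eight vertices, three colours, and two parameters $p\in(0,\frac12)$ and $\lambda\in(0,1)$. Its value is always $\frac23$, and no behavioural strategy attains it. A mixed strategy attains it exactly when the capacity of the binary symmetric channel with error $p$ exceeds $\log_2(1/\lambda)$. In particular, the existence of an optimal mixed strategy is not a semi-algebraic property of the transition probabilities.
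\end{abstract}

\bigskip

\textit{``\dots\ let not thy left hand know what thy right hand doeth.''}

\hfill Matthew 6:3

\section{Introduction}

A graph game describes a controller (Eve) who must meet a specification against her environment (Adam). When they choose their actions simultaneously, Eve needs to randomise, and she can do so in several ways. A \emph{behavioural} strategy tosses fresh coins at each step, a \emph{mixed} strategy draws a pure strategy before the play starts, and a \emph{general} strategy draws a behavioural one. For a player with perfect recall, Kuhn's theorem makes these models interchangeable~\cite{Kuh53,Aum64}. Main and Randour have determined what remains of this equivalence under finite memory, when actions are visible~\cite{MR22}.

Cristau, David, and Horn showed that the models can have different values when Eve does not observe her own actions~\cite{CDH10}. Their examples rely on vertices that she cannot tell apart. They left open the case where all vertices are visible and only the actions are hidden. At first sight there is nothing useful left to remember, since both the position and the specification depend only on the vertices. However, a mixed strategy knows which action it has just played. Together with the next vertex, this says something about Adam's action, and hence about whether he has made a mistake.

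We determine, for finite arenas, when this knowledge matters. It changes neither the values, as is already known, nor the almost-sure and positive regions (Theorem~\ref{thm:regions}). It does matter for \emph{optimal} strategies, even in a co-B\"uchi game with four vertices (Theorem~\ref{thm:customs}). Among regular conditions, the ones for which it never matters are exactly the deterministic B\"uchi conditions (Theorem~\ref{thm:dichotomy}). Finally, Eve does not have to be sure that a mistake has been made. In our main example (Theorem~\ref{thm:scanner}) she gathers uncertain evidence through a noisy channel, and uses some of it up each time she acts on it. She has an optimal mixed strategy if and only if the channel supplies evidence faster than she spends it.

The closest earlier work is Bordais's thesis~\cite{Bor23}, which compares strategies that see only the vertices with strategies that see the actions of \emph{both} players. The values are the same, but optimal strategies may exist only in the second model. The idea that optimal play can depend on information about actions belongs to that comparison. Mixed strategies lie between these two models, and our main example separates them from both. Hidden actions have also been studied in stochastic games whose payoffs depend on these actions~\cite{Cou03,RSV03}, and entropy constraints are known to govern secret correlation in repeated games~\cite{GT07}. In our games there are only two players, and the winner is determined by what both of them see.

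Section~\ref{sec:definitions} sets up the model, and Section~\ref{sec:regions} deals with the criteria on which the three types of strategies agree. Section~\ref{sec:optimality} is devoted to optimal strategies: it presents the co-B\"uchi example, the classification of regular conditions, and the capacity threshold. Section~\ref{sec:discussion} lists some questions that remain open.

\section{Definitions}
\label{sec:definitions}

\subsubsection*{Notation}

We write $\calD(S)$ for the set of probability distributions over a countable set $S$, and $H(p)=-p\log_2p-(1-p)\log_2(1-p)$ for the binary entropy. The binary symmetric channel with error $p$ has capacity $1-H(p)$.

\subsubsection*{Arenas and plays}

An \emph{arena} has a set $\calV$ of vertices, a colouring $\gamma:\calV\to\Gamma$ by a finite set of colours, and, for each vertex $q$, finite non-empty sets of actions $\calX_q$ for Eve and $\calY_q$ for Adam. When they play $x$ and $y$ in $q$, the next vertex is drawn from $\delta(q,x,y)\in\calD(\calV)$. We extend $\delta$ linearly to distributions over $\calX_q$. Arenas are finite unless stated otherwise. A \emph{play} is an infinite sequence of vertices, and a \emph{history} is a finite non-empty one. Both players observe the vertices and nothing else: in the terminology of~\cite{CDH10}, there is perfect information and the actions are unobservable.

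In our examples, $\target$ and $\sink$ are absorbing vertices, respectively winning and losing for Eve, which we call \emph{sinks}. The \emph{lottery} $\lot{\theta}$ leads to $\target$ with probability $\theta$ and to $\sink$ otherwise.

\subsubsection*{Strategies and measures}

A \emph{pure} strategy maps each history to an action available in its last vertex, and a \emph{behavioural} strategy maps it to a distribution over these actions. A \emph{mixed} (resp.\ \emph{general}) strategy is a probability measure over pure (resp.\ behavioural) strategies. A history $h$ and strategies $\sigma$ for Eve and $\tau$ for Adam define a measure $\bbP^{\sigma,\tau}_h$ on the plays extending $h$. We use three standard facts.
\begin{itemize}
\item A general strategy is equivalent to a mixed one, obtained by drawing in advance one action for each history. It is therefore enough to compare mixed and behavioural strategies.
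\item A procedure that uses private coins and remembers its own actions is a mixed strategy. Indeed, once the coins are fixed, its past actions are functions of the history.
\item As Adam's strategies are mixtures of pure ones, a strategy of Eve only needs to be tested against pure strategies.
\end{itemize}

\subsubsection*{Winning conditions and values}

A \emph{winning condition} is a Borel set $\calW\subseteq\Gamma^\omega$, which we identify with the set of plays whose colouring belongs to it. The guarantee of $\sigma$ from $h$ is $v_\sigma(h)=\inf_\tau\bbP^{\sigma,\tau}_h(\calW)$.

Let $\sigma$ be a mixed strategy, played from a history $h$ that ends in $q$. Its \emph{first move} $\sigma^1\in\calD(\calX_q)$ is the law of $s(h)$, where $s$ is the pure strategy that is drawn. If $\delta(q,\sigma^1,y)(r)>0$, the \emph{residual} $\sigma[y,r]$ is the law of $s$ given that Adam has played $y$ and that the next vertex is $r$. Its density with respect to $\sigma$ is proportional to $\delta(q,s(h),y)(r)$. Adam can choose his continuations after different vertices independently, so
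\begin{equation}
\label{eq:step}
v_\sigma(h)=\min_{y\in\calY_q}\ \sum_{r}\delta(q,\sigma^1,y)(r)\cdot v_{\sigma[y,r]}(hr).
\end{equation}

We rely on the determinacy theorem of Martin~\cite{Mar98} and Maitra and Sudderth~\cite{MS98}, in the form where strategies depend only on the vertices~\cite[Chapter~2]{Bor23}.\footnote{In Martin's auxiliary game, let the first player assign numbers to the next vertices rather than to the pairs of actions. Both strategies constructed in his proof then depend only on the vertices.}

\begin{theorem}[determinacy]
\label{thm:martin}
Consider an arena with countably many vertices and finite action sets, and a Borel condition. For every history $h$ there is a number $\val(h)$ such that, for every $\epsilon>0$, Eve has a behavioural strategy that wins from $h$ with probability at least $\val(h)-\epsilon$, and Adam has a behavioural strategy that holds her to at most $\val(h)+\epsilon$, in each case against all strategies of the opponent.
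\end{theorem}

\subsubsection*{Winning criteria}

From a vertex $q$, a strategy $\sigma$ \emph{ensures} $\theta$ if $v_\sigma(q)\ge\theta$. It is \emph{optimal} if it ensures $\val(q)$, \emph{almost-sure} if it ensures $1$, and \emph{positive} if $\bbP^{\sigma,\tau}_q(\calW)>0$ for every $\tau$. We leave aside the sure and heroic criteria of~\cite{CDH10}, which do not involve probabilities.

\section{Values and winning regions}
\label{sec:regions}

By Theorem~\ref{thm:martin}, the three models have the same value. They thus have the same limit-one and bounded regions, where the value is respectively equal to one and positive, and they can ensure the same thresholds $\theta\neq\val(q)$. The two other probabilistic regions need an argument. We adapt the reset and ranking techniques used for turn-based games~\cite{GH10,KMSW17}, taking care never to refer to past actions.

\begin{theorem}
\label{thm:regions}
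In a finite arena with a Borel condition, if Eve has an almost-sure (resp.\ positive) general strategy from a vertex, then she has an almost-sure (resp.\ positive) behavioural strategy from this vertex.
\end{theorem}

A \emph{restriction} consists of a set $\calH$ of histories and, at each of them, a non-empty set of allowed actions for each player, such that allowed actions never lead out of $\calH$. It is a game on the countable arena $\calH$, so Theorem~\ref{thm:martin} applies to it.

\begin{lemma}
\label{lem:reset}
If a restriction has value $1$ at each of its histories, then Eve has an almost-sure behavioural strategy in it from each of them. The symmetric statement holds for Adam.
\end{lemma}

\begin{proof}
For each $h\in\calH$, let $\sigma_h$ be a behavioural strategy ensuring $\frac34$ from $h$. Eve follows $\sigma_h$ until she meets a history $h'$ with $v_{\sigma_h}(h')<\frac12$. She then switches to $\sigma_{h'}$, and so on. The switches are determined by the history, so this strategy is behavioural.

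Fix a pure strategy $\tau$, and let $a$ be the probability that a switch occurs after $h$. Against $\sigma_h$, Adam could follow $\tau$ until the time of this switch and then hold Eve below $\frac12$. Hence $\frac34\le1-\frac a2$, that is, $a\le\frac12$. Almost surely, there are thus finitely many switches. Along a play with no switch after $h$, the conditional probability of $\calW$ under $\bbP^{\sigma_h,\tau}_h$ stays at least $\frac12$. By L\'evy's zero--one law~\cite{Wil91}, almost all these plays are winning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
\emph{Almost-sure strategies.} Let $\calH$ be the set of histories from which Eve has an almost-sure mixed strategy. Allow all of Adam's actions, and those actions of Eve that stay in $\calH$ whatever he does. By~\eqref{eq:step}, every residual of an almost-sure strategy is almost-sure. It follows that such a strategy plays only allowed actions, with probability one. We thus have a restriction with value $1$ everywhere, and Lemma~\ref{lem:reset} applies.

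\emph{Positive strategies.} We define decreasing sets $\calH_\alpha$, indexed by ordinals, starting from the set of all histories and taking intersections at limits. An action of Adam is \emph{$\alpha$-safe} at $h\in\calH_\alpha$ if it stays in $\calH_\alpha$ whatever Eve does. If some histories of $\calH_\alpha$ have no $\alpha$-safe action, we remove them. Otherwise, confining Adam to these actions defines a restriction, and we remove the histories where its value is positive. The histories removed at stage $\alpha$ have \emph{rank} $\alpha$, and those never removed have rank $\infty$.

If the initial vertex has rank $\infty$, Lemma~\ref{lem:reset} gives Adam a strategy that wins almost surely, so Eve has no positive strategy of any type. Suppose that it has another rank. For each history $h$ removed from a restriction, let $\sigma_h$ be a behavioural strategy ensuring some $\epsilon_h>0$ in this restriction. For the other histories, $\sigma_h$ is arbitrary. At step $n\ge1$, Eve finds the shortest prefix $h$ of least rank of the current history. She follows $\sigma_h$ with probability $1-2^{-n}$, and plays uniformly at random otherwise. This strategy is behavioural.

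Fix a pure strategy $\tau$. Among the histories of positive probability, let $\alpha$ be the least rank, and let $h$ be a shortest one of rank $\alpha$. Every action of Eve always has positive probability, so $\tau$ plays $\alpha$-safe actions at $h$ and at all its extensions of positive probability. Hence $h$ was removed from a restriction, which $\tau$ respects from $h$ on. Eve never switches away from $\sigma_h$, so she wins from $h$ with probability at least $\epsilon_h\prod_{n\ge1}(1-2^{-n})>0$.
\end{proof}

\section{Optimality issues}
\label{sec:optimality}

The only threshold left is the value itself, when it lies strictly between $0$ and $1$. An optimal strategy cannot take any risk as long as Adam plays perfectly. After a mistake on his part, however small, it can afford a small risk. The question is whether Eve can tell these two situations apart.

\subsection{Concurrent co-B\"uchi games}

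In the game of Figure~\ref{fig:customs}, Eve is a customs officer and Adam is a traveller. Plays start in $\desk$, and Eve wins if $\inc$ and $\sink$ are visited finitely often. An incident occurs when she searches an honest traveller, or when she waves a smuggler through. The vertices do not say which of the two has happened, but her own action does.

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{r|ccc}
\desk & \act{honest} & \act{smuggle} & \act{sue}\\ \hline
\act{wave}   & \desk   & \inc    & \lot{\frac12}\\
\act{search} & \inc    & \target & \lot{\frac12}\\
\act{arrest} & \target & \target & \sink
\end{array}
\qquad\qquad \inc\longrightarrow\desk
\]
\caption{The customs game. Eve chooses a row and Adam chooses a column.}
\label{fig:customs}
\end{figure}

\begin{theorem}
\label{thm:customs}
The customs game has value $\frac12$. Eve has an optimal mixed strategy in it, but no optimal behavioural strategy.
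\end{theorem}

\begin{proof}
Adam holds Eve to $\frac12$ by suing at once.

\emph{A mixed strategy ensuring $\frac12$.} At the $t$-th visit to $\desk$ ($t\ge1$), Eve searches with probability $2^{-t}$ and waves otherwise. If she waves at visit $t$ and an incident follows, she is \emph{alerted at $t$} and changes her behaviour for good: at every later visit, she arrests with probability $2^{-t}$ and waves otherwise.

Fix a pure strategy of Adam. Almost all plays that avoid the sinks are winning. Indeed, once Eve is alerted at $t$, each visit ends the game with probability at least $2^{-t}$. If she is never alerted, each incident comes from a search, and she almost surely searches finitely often.

Let $a$, $b$, and $c$ be the probabilities that the game ends, respectively, with $\act{arrest}$ against $\act{sue}$, with another action against $\act{sue}$, and with $\act{search}$ against $\act{smuggle}$. Let $m_t$ be the probability that Adam smuggles at visit $t$ while Eve is not yet alerted. Then $c=\sum_t2^{-t}m_t$. She is alerted at $t$ with probability at most $m_t$, and Adam sues at most once, so $a\le\sum_t2^{-t}m_t=c$. Eve therefore loses with probability $a+\frac b2\le\frac{a+b+c}2\le\frac12$.

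\emph{No behavioural strategy ensures $\frac12$.} Suppose that $\sigma$ does. At a history $h$ ending in $\desk$, we say that $\act{honest}$ is \emph{free}, and that $\act{smuggle}$ is free if $\sigma(h)(\act{search})=0$. Such a history is \emph{clean} if it has positive probability against $\sigma$ for some sequence of free actions.

We claim that $\sigma(h)(\act{arrest})=0$ for each clean $h$, by induction on its length. Let Adam play the free actions along $h$, and sue at $h$ as well as after any deviation from $h$. By the induction hypothesis, the game can only end when he sues. Eve thus wins with probability at most $\frac12-\frac12\,\bbP(h)\,\sigma(h)(\act{arrest})$, where $\bbP(h)>0$. This proves the claim.

It follows that $h\cdot\inc\cdot\desk$ is clean whenever $h$ is. It can be reached by $\act{honest}$ if Eve may search at $h$, and by a free $\act{smuggle}$ otherwise. Now, after $k\ge0$ incidents, let Adam smuggle if $\sigma(h)(\act{search})\le2^{-k-3}$, and be honest otherwise. All the histories that occur and end in $\desk$ are clean, so Eve never arrests. Adam smuggles at most once for each $k$, so $\target$ is reached with probability at most $\sum_k2^{-k-3}=\frac14$. Each honest move causes an incident with probability more than $2^{-k-3}$, so almost all the other plays contain infinitely many incidents. Eve wins with probability at most $\frac14$, a contradiction.
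\end{proof}

\subsection{Regular conditions}

The customs game forces Eve to search more and more rarely, which makes Adam's mistakes smaller and smaller. A B\"uchi condition does not penalise her for playing an action infinitely often. Bordais, Bouyer, and Le~Roux showed that, in B\"uchi games, optimal behavioural strategies can be chosen memoryless when they exist~\cite{BBL22}. The proof of the next lemma is in the same spirit, but it starts from a mixed strategy.

\begin{lemma}
\label{lem:buchi}
In a finite B\"uchi game, if Eve has an optimal mixed strategy from a vertex, then she has an optimal behavioural strategy from this vertex.
\end{lemma}

\begin{proof}
Eve wants to visit a set $F$ infinitely often, and the value depends only on the current vertex. Let $O$ be the set of vertices from which she has an optimal mixed strategy. For $\mu\in\calD(\calX_q)$, let $u(q,\mu,y)=\sum_r\delta(q,\mu,y)(r)\,\val(r)$. If $\sigma$ is optimal from $q$, then \eqref{eq:step} gives $u(q,\sigma^1,y)\ge\val(q)$ for every $y$. In case of equality, it also shows that every residual $\sigma[y,r]$ is optimal.

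For $q\in O$, the first moves of the optimal mixed strategies form a convex set. By averaging finitely many of them, we get one, $\mu_q$, that maximises for inclusion both the support and the set of actions $y$ with $u(q,\mu_q,y)>\val(q)$. The remaining actions $y$ are called \emph{tight} at $q$. They have the following property:
\begin{quote}
$(*)$ if $y$ is tight at $q$ and $\sigma$ is optimal from $q$, then the support of $\delta(q,\sigma^1,y)$ is included in that of $\delta(q,\mu_q,y)$, and all the residuals $\sigma[y,r]$ are optimal.
\end{quote}
In particular, a tight action against $\mu_q$ keeps the play in $O$. Choose $\eta>0$ such that $u(q,\mu_q,y)\ge\val(q)+2\eta$ for all $q\in O$ and all $y$ that are not tight. Eve's behavioural strategy plays $\mu_q$ as long as the play is in $O$. At the first vertex $r\notin O$, it switches to a behavioural strategy ensuring $\val(r)-\eta$.

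Let $f=\val$ on $O$ and $f=\val-\eta$ elsewhere. Fix a pure strategy of Adam, and stop the play $q_0q_1\dots$ when it leaves $O$. Then $f(q_n)$ is a bounded submartingale, which gains at least $\eta$ in expectation at each action that is not tight. Almost surely, it converges and there are finitely many such actions.

Consider a play that stays in $O$, and let $C$ be the set of vertices that it visits infinitely often. Almost surely, $\val$ is constant on $C$, and each $q\in C$ has a tight action $y_q$ such that $\delta(q,\mu_q,y_q)$ is supported by $C$: any action played infinitely often in $q$ will do. Suppose that $C$ does not meet $F$. By $(*)$, the actions $y_q$ keep the play in $C$ forever against any optimal mixed strategy, so the value is $0$ on $C$. Thus almost every play that stays in $O$ is winning or satisfies $\lim f(q_n)=0$. After an exit to $r$, Eve wins with probability at least $f(r)$. Altogether she wins with probability at least $\mathbb{E}[\lim f(q_n)]\ge\val(q_0)$.
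\end{proof}

This lemma and the customs game cover all regular conditions between them.

\begin{theorem}
\label{thm:dichotomy}
For a regular condition $\calW\subseteq\Gamma^\omega$, the following are equivalent:
\begin{enumerate}
\item $\calW$ is recognised by a deterministic B\"uchi automaton;
\item in every finite arena coloured by $\Gamma$, Eve has an optimal behavioural strategy from each vertex from which she has an optimal general strategy.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the first statement, and apply Lemma~\ref{lem:buchi} to the product of the arena with the automaton. The state of the automaton is a function of the history, so the two games have the same strategies of each type.

Otherwise, we use Landweber's theorem~\cite{Lan69}: a deterministic Muller automaton for $\calW$ has a reachable accepting loop whose states are included in those of a rejecting loop. Let the word $u$ lead to a state of the first loop. Let the non-empty words $\alpha$ and $\beta$ go from this state back to itself, visiting exactly the states of the first and of the second loop respectively. A word $uw_1w_2\dots$ with $w_i\in\{\alpha,\beta\}$ belongs to $\calW$ if and only if finitely many of the $w_i$ are $\beta$.

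In the customs game, replace each of $\inc$ and $\sink$ by a path coloured by $\beta$, and each of $\desk$ and $\target$ by a path coloured by $\alpha$. The original move is made at the end of the path. Start with a path coloured by $u$. The new vertices involve neither choice nor chance, so Theorem~\ref{thm:customs} refutes the second statement.
\end{proof}

\subsection{A capacity threshold for parity games}

In the customs game, Eve obtains a proof that Adam has smuggled. One might expect that a mixed strategy helps only by finding such proofs, so that the existence of an optimal one could be read from the values and from the supports of the transitions. The game of Figure~\ref{fig:scanner} shows that this is not so.

Plays start in $\desk$. The vertices $\ok$ and $\target$ have colour $2$, the vertices $\inc$ and $\sink$ have colour $3$, and the others have colour $1$. Eve wins if the largest colour seen infinitely often is $2$.

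\begin{figure}[ht]
\renewcommand{\arraystretch}{1.4}
\[
\begin{array}{r|ccc}
\desk & \act{honest} & \act{smuggle} & \act{bluff}\\ \hline
x\in\{0,1\} & \ok & (1-p)\,\scan_x+p\,\scan_{1-x} & \frac12\lot{\frac23}+\frac14\,\scan_0+\frac14\,\scan_1\\
\act{search} & \inc & \target & \frac12\lot{\frac23}+\frac14\,\scan_0+\frac14\,\scan_1
\end{array}
\]
\[
\begin{array}{r|cc}
\office & \act{stay} & \act{sue}\\ \hline
\act{wait}    & \office & \lot{\frac23}\\
\act{fine}    & \ok     & \lot{\frac{1+\lambda}3}\\
\act{release} & \inc    & \lot{\frac{2+\lambda}3}
\end{array}
\qquad\qquad
\begin{array}{rcl}
\scan_0,\ \scan_1&\longrightarrow&\office\\
\ok,\ \inc&\longrightarrow&\desk
\end{array}
\]
\caption{The scanner game, with parameters $p\in(0,\frac12)$ and $\lambda\in(0,1)$.}
\label{fig:scanner}
\end{figure}

Eve feeds a bit to a scanner, whose reading is public. If Adam smuggles, the reading is a noisy copy of her bit. If he bluffs, it is uniform. Any reading can come from a bluff, so she is never sure that he has smuggled until the game is over. A \emph{passage} is a trip from $\scan_0$ or $\scan_1$ through the office to $\ok$ or $\inc$. Eve would like all but finitely many passages to end with a fine. However, if she fines with probability $f$ and releases with probability $r$ when Adam sues, she wins with probability
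\begin{equation}
\label{eq:sue}
\tfrac23+\tfrac13\bigl(\lambda(f+r)-f\bigr).
\end{equation}
As long as he has made no mistake, at most a fraction $\lambda$ of her decisions can therefore be fines.

\begin{theorem}
\label{thm:scanner}
For all $p\in(0,\frac12)$ and $\lambda\in(0,1)$, the scanner game has value $\frac23$, and Eve has no optimal behavioural strategy in it. She has an optimal mixed (equivalently, general) strategy if and only if
\[
1-H(p)>\log_2(1/\lambda).
\]
\end{theorem}

For example, with $\lambda=\frac34$, there is an optimal mixed strategy for $p=\frac18$ and there is none for $p=\frac17$. The strategy that we build is a betting scheme in the manner of Kelly~\cite{Kel56}. The converse uses the change of measure behind Stein's lemma~\cite{CT06}.

\begin{proof}
\emph{Preliminaries.} We call $\act{honest}$, $\act{bluff}$, and $\act{stay}$ the \emph{free} actions. Adam's \emph{holding strategy} always bluffs and stays. Under it, from any vertex other than a sink, almost every play remains in the office forever or ends in the lottery $\lot{\frac23}$. Hence the value is at most $\frac23$. Conversely, suppose that Eve never searches, and that in the office she fines with probability $\epsilon$ and waits otherwise. She wins almost all plays that avoid the sinks, and she ensures $\frac23-\frac\epsilon3$ by~\eqref{eq:sue}. The value is thus $\frac23$.

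It is convenient to draw the noise in advance. Let $\xi_1,\xi_2,\dots$ be independent variables, equal to $2(1-p)$ with probability $1-p$ and to $2p$ with probability $p$. The $j$-th time Adam smuggles, unless Eve searches, the reading agrees with her bit if and only if $\xi_j=2(1-p)$. Thus $\xi_j$ is the ratio between the probability of the reading obtained and its probability under a uniform law. The random walk
\[
S_n=\sum_{j=1}^n\log_2(\lambda\xi_j)
\]
has drift $1-H(p)-\log_2(1/\lambda)$, and its increments have positive variance.

\medskip
\emph{Step 1: a strategy when the drift is positive.} Eve keeps a private number $K>0$, her \emph{capital}, which is initially $1$. From the $t$-th visit to $\desk$ ($t\ge1$), she proceeds as follows.
\begin{itemize}
\item She searches with probability $2^{-t}$, and plays a uniformly random bit otherwise.
\item If a reading follows, she multiplies $K$ by $2(1-p)$ if it agrees with her bit, and by $2p$ if it disagrees. If she has searched, $K$ does not change.
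\item She then chooses a \emph{verdict}. If $K\ge1/\lambda$, it is $\act{fine}$. Otherwise, it is $\act{fine}$ with a probability $\theta(h)$, which depends only on the history $h$ and is defined below, and $\act{release}$ with the remaining probability.
\item At each step in the office, she plays her verdict with probability $2^{-t}$, and waits otherwise.
\item After a fine she replaces $K$ by $\lambda K$. After a release she replaces it by $1$.
\end{itemize}

A history $h$ without sinks is compatible with exactly one sequence of free actions. We call \emph{reference law} at $h$ the law of Eve's private variables given $h$ and these actions. We define $\theta$ by induction on the history, so that under the reference law:
\begin{quote}
$(\dagger)$ the expectation of $K$ is at most $1$, and in the office the verdict is $\act{fine}$ with probability exactly $\lambda$.
\end{quote}
The outcome of $\act{honest}$ depends only on a fresh coin, so it does not change the law of $K$. After a bluff, the reading is independent of Eve's action, so $K$ is multiplied by an independent factor of mean $1$. By Markov's inequality, $K\ge1/\lambda$ then has probability at most $\lambda$. We choose $\theta(h)\in[0,1]$ to bring the total probability of $\act{fine}$ up to $\lambda$. The time spent in the office is independent of the capital and of the verdict. After a fine, the new expectation is $\lambda\cdot\mathbb{E}[K\mathbf{1}_{\act{fine}}]/\lambda\le1$, and after a release it is $1$. This establishes $(\dagger)$.

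Fix a pure strategy of Adam. We first show that almost all plays that avoid the sinks are winning. In almost all of them, Eve searches finitely often, Adam bluffs finitely often, and every stay in the office is finite. It is then enough to show that there are finitely many releases, which is clear if there are finitely many passages. Otherwise, all passages but finitely many come from smuggling. The passage that follows the $j$-th smuggling turns $K$ into at least $\lambda\xi_jK$. This is clear for a fine, and a release occurs only if $\lambda\xi_jK<1$. By the law of large numbers, $S_n\to+\infty$, so $K\to+\infty$. From some point on, all the verdicts are therefore fines.

The other plays end in the lottery of a bluff, which is worth $\frac23$, or with a search of a smuggler, which is worth $1$, or with a lawsuit. Let $t(h)$ be the number of visits to $\desk$ in $h$. By~\eqref{eq:sue},
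\begin{equation}
\label{eq:balance}
\bbP(\calW)-\tfrac23\ \ge\ \tfrac13\sum_{g}\bbP(g)\,2^{-t(g)}+\tfrac13\sum_{h}\bbP(h)\,2^{-t(h)}\bigl(\lambda-\bbP(\text{the verdict is }\act{fine}\mid h)\bigr),
\end{equation}
where $g$ ranges over the histories at which Adam smuggles for the first time, and $h$ over the histories of positive probability at which he sues. If he has not smuggled along $h$, the term of $h$ vanishes by $(\dagger)$. Otherwise $h$ extends a unique $g$, and its term is at least $-\bbP(h)\,2^{-t(g)}$. A lawsuit ends the game, so the histories $h$ that extend a given $g$ have total probability at most $\bbP(g)$. The right-hand side of~\eqref{eq:balance} is thus non-negative, and the strategy is optimal.

\medskip
\emph{Step 2: a constraint on all optimal strategies.} From now on, $p$ and $\lambda$ are arbitrary and $\sigma$ is an optimal mixed strategy. Let $\tau'$ be a pure strategy that uses only free actions. Let $h$ be a history that ends in $\office$ and has positive probability under $\sigma$ and $\tau'$. We claim that, under these strategies,
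\begin{equation}
\label{eq:quota}
\bbP(\act{fine}\mid h)\le\lambda\cdot\bbP(\act{fine}\text{ or }\act{release}\mid h).
\end{equation}
Indeed, let Adam follow $\tau'$ at the proper prefixes of $h$, sue at $h$, and follow the holding strategy everywhere else. Almost every play that does not go through $h$ remains in the office forever or ends in $\lot{\frac23}$. If \eqref{eq:quota} failed, then by~\eqref{eq:sue} Eve would win with probability less than $\frac23$.

\medskip
\emph{Step 3: Adam's reply.} We define a pure strategy $\tau$ by induction on the length of the history, and we write $\bbP$ for the law under $\sigma$ and $\tau$. In the office, $\tau$ stays. At a history $h$ that ends in $\desk$, and along which he has smuggled $k\ge0$ times, Adam smuggles if $\bbP(h)=0$ or $\bbP(\act{search}\mid h)\le2^{-k-4}$. Otherwise he is honest.

The vertex $\target$ is reached with probability at most $\sum_k2^{-k-4}=\frac18$. Eve loses the plays that remain in the office forever. She also loses almost all plays that visit $\desk$ infinitely often with finitely many smugglings: in these plays, the conditional probability of an incident at each late visit is bounded below, and the conditional Borel--Cantelli lemma applies.

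For $N\le n$, let $E_{N,n}$ be the event that at least $n$ passages are completed and that the passages $N+1,\dots,n$ end with a fine. The events $E_N=\bigcap_{n\ge N}E_{N,n}$ increase with $N$, and we have just shown that
\begin{equation}
\label{eq:reply}
\bbP(\calW)\le\tfrac18+\sup_N\bbP(E_N).
\end{equation}

Let $\barP$ be the law obtained when each $\act{smuggle}$ of $\tau$ is replaced by a fictitious move, which gives a uniform reading whatever Eve does. Let $\tau'$ be the strategy $\tau$ with $\act{bluff}$ in place of $\act{smuggle}$. For each pure strategy of Eve, a history without sinks and with $k$ readings is exactly $2^k$ times as likely under the fictitious move as under $\tau'$. The conditional laws given such a history are thus the same, and \eqref{eq:quota} holds for $\barP$. Summing it over the time spent in the office, we see that each passage ends with a fine with $\barP$-probability at most $\lambda$, given the history up to its start. Hence
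\begin{equation}
\label{eq:geometric}
\barP(E_{N,n})\le\lambda^{n-N}.
\end{equation}

Suppose that $\sigma$ is behavioural. The law of its action at $h$ is then $\sigma(h)$, under $\bbP$ as under $\barP$. Moreover, a history without sinks that is possible under $\bbP$ is possible under $\barP$. So \eqref{eq:quota} and \eqref{eq:geometric} also hold for $\bbP$, and \eqref{eq:reply} gives $\bbP(\calW)\le\frac18$. No behavioural strategy is therefore optimal.

\medskip
\emph{Step 4: no optimal strategy when the drift is not positive.} Fix a pure strategy of Eve, and a history that ends with the completion of the $n$-th passage and is possible against $\tau$. Together they determine $\xi_1,\dots,\xi_n$. The probability of this history against $\tau$ is $\xi_1\cdots\xi_n=2^{S_n}\lambda^{-n}$ times its probability under the fictitious move. We sum over these histories, integrate over the pure strategy, and use~\eqref{eq:geometric}. For every $A>0$, this gives
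\[
\bbP\bigl(E_{N,n}\cap\{S_n\le-A\}\bigr)\le2^{-A}\lambda^{-n}\,\barP(E_{N,n})\le2^{-A}\lambda^{-N}.
\]
It follows that $\bbP(E_N)\le2^{-A}\lambda^{-N}+\bbP(S_n>-A)$ for all $n\ge N$. If the drift is at most $0$, the central limit theorem gives $\limsup_n\bbP(S_n>-A)\le\frac12$. Letting first $n$ and then $A$ tend to infinity, we get $\bbP(E_N)\le\frac12$ for every $N$. By~\eqref{eq:reply}, Eve wins with probability at most $\frac58<\frac23$, which contradicts the optimality of $\sigma$.
\end{proof}

The threshold disappears if Eve is shown Adam's actions. She can then play as in Step~1 without any capital: her verdict is $\act{fine}$ with probability $\lambda$ until he first smuggles, and it is always $\act{fine}$ afterwards. Almost every play that avoids the sinks has finitely many releases, and \eqref{eq:balance} is non-negative for the same reason as before. This strategy is optimal for all $p$ and $\lambda$. Remembering one's own actions thus lies strictly between seeing no action and seeing all of them.

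In concurrent parity games, the almost-sure and limit-one regions depend only on the supports of the transitions~\cite{dAH00}. The values are given by nested fixed points~\cite{dAM04}, so they can be defined from the transition probabilities in the first-order theory of the real field. No such description exists for optimal mixed strategies.

\begin{corollary}
\label{cor:algebraic}
There is a graph with eight vertices and a parity condition with three colours for which the set of transition functions giving Eve an optimal mixed strategy, from a fixed vertex, is not semi-algebraic.
\end{corollary}

\begin{proof}
The transition probabilities of the scanner game are affine in $p$ and $\lambda$. If the set were semi-algebraic, so would be the threshold $\lambda^*(p)=2^{H(p)-1}$ on $(0,\frac12)$. So would its logarithmic derivative, which is $\ln\frac{1-p}p$. But a semi-algebraic function that tends to infinity at $0$ grows at least as fast as some positive power of $1/p$.
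\end{proof}

\section{Discussion}
\label{sec:discussion}

In finite concurrent games with unobservable actions, the behavioural model loses nothing as long as one asks for a positive chance, for almost-sure victory, or for an approximation of the value. It loses nothing for optimal play either if the condition is a deterministic B\"uchi condition, and for each of the other regular conditions there is an arena in which it does. The equivalence asked about in~\cite{CDH10} therefore fails, but among the criteria considered here it fails only for the attainment of the value.

The scanner game shows what a complete analysis of mixed strategies has to take into account. All its instances have the same supports and the same value, and they are separated only by an entropy inequality. Corollary~\ref{cor:algebraic} rules out a characterisation by a first-order formula over the real field, but it is not an undecidability result. We do not know whether the existence of an optimal mixed strategy is decidable in parity games with rational probabilities. We do not know either whether a threshold of this kind can occur in co-B\"uchi games: our construction uses a third colour to let Eve wait as long as she likes, but not forever.

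\end{document}
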